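# The Cost of Over-Estimating the Radius in the Constrained Lasso

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines what the constrained lasso loses when its radius exceeds the $\ell_1$-norm of the parameter by $\delta$. For a fixed design satisfying the relaxed restricted strong convexity condition, the known bound on the squared error charges $\sigma\delta\sqrt{(\log p)/n}$. Under the same design conditions and Gaussian noise, we replace this term by $\sigma\delta/\sqrt{nL}$, where $L=\log(e+p\sigma/(\delta\sqrt n))$. The logarithm thus moves to the denominator. A matching lower bound holds for every normalized design with $p>n$ and every parameter. For symmetric log-Sobolev noise the cost is dimension-free, while for general subgaussian noise the known term cannot be improved. If the restricted eigenvalues are also bounded above, we obtain the risk at each individual parameter up to constants, including when the radius is too small.**

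## I. Introduction

### A. Problem Formulation

Let $X\in\mathbb R^{n\times p}$ be a deterministic matrix. Suppose that we observe
$$y=X\beta^*+\sigma w,$$
where $\beta^*\in\mathbb R^p$ is unknown, $\sigma>0$, and $w$ is random noise. The constrained lasso [20] with radius $c>0$, hereafter the lasso, is
$$\hat\beta\in\arg\min\{\|y-X\beta\|_2^2:\ \|\beta\|_1\le c\}.\tag{1}$$
In practice $\|\beta^*\|_1$ is unknown, so the *slack* $\delta=c-\|\beta^*\|_1$ is not zero. This paper asks how the estimation error depends on it. We write $\varepsilon:=\sigma/\sqrt n$ throughout.

### B. Related Work

Zerbib, Li, Hsieh, and Cevher [23, Theorem IV.1] assume subgaussian noise, normalized columns, and the $(\mu,t)$-relaxed restricted strong convexity (RSC) condition recalled in Section III. After optimizing over larger values of $t$, their theorem says that for $\delta\ge0$ and any index set $\mathcal S$, with high probability,
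$$\|\hat\beta-\beta^*\|_2^2\lesssim t^2+\frac{\varepsilon^2|\mathcal S|\log p}{\mu^2}+\frac{\varepsilon\sqrt{\log p}}{\mu}\big(\|\beta^*_{\mathcal S^c}\|_1+\delta\big).\tag{2}$$

Later results for fixed designs reduce the argument of the logarithm. Bellec, Lecué, and Tsybakov [2] obtain $\log(ep/|\mathcal S|)$ for the penalized lasso. Bellec [1] bounds the squared prediction error of (1) by a multiple of $\varepsilon c\sqrt{\log(e+p\varepsilon/c)}$. In these bounds the logarithm remains in the numerator. The sensitivity of (1) to its radius is also studied in [3], [6], [24].

A logarithm in the denominator is known in two special models.

- *Gaussian random designs.* The minimum $\ell_1$-norm interpolator has squared error of order $\sigma^2/\log(p/n)$ [22]; see also [11]. Lecué and Shang [12] give matching bounds at each parameter for the penalized lasso with diagonal covariance. Han [9] relates constrained least squares asymptotically to the sequence model.
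- *The sequence model, where $X$ is a multiple of the identity.* Shang [17] gives the risk of (1) up to constants for $c\ge\|\beta^*\|_1$. That paper also treats symmetric noise satisfying a Poincaré inequality, and shows that the logarithmic factor depends on the noise law.

These analyses rely on the Gaussian distribution of the design or on separability across coordinates. We know of no earlier bound of this kind under the design conditions of [23], which allow strongly correlated columns.

### C. Contributions

The main result, Theorem IV.1, keeps the design conditions of [23]. For constant $\mu$, the slack contributes the following to the squared error, where $L=\log(e+p\varepsilon/\delta)$.

| Noise | Bound (2) | Theorem IV.1 |
|---|---|---|
| subgaussian | $\varepsilon\delta\sqrt{\log p}$ | $\varepsilon\delta\sqrt{\log(ep/\lvert\mathcal S\rvert)}$ |
| symmetric log-Sobolev | $\varepsilon\delta\sqrt{\log p}$ | $\varepsilon\delta$ |
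| standard Gaussian | $\varepsilon\delta\sqrt{\log p}$ | $\varepsilon\delta/\sqrt L$ |

The first row follows from known techniques, and the other two are new. In the last row the gain is of order $\log p$ whenever $\delta/\varepsilon\le p^{0.9}$, say. For Gaussian noise we also prove the following.

- The term $\varepsilon\delta/\sqrt L$ is unavoidable for every normalized design with $p>n$, every $\beta^*$, and every $\delta\ge\varepsilon$ (Theorem IV.2).
- Over $s$-sparse parameters, the lasso keeps the minimax rate up to a slack of order exactly $\varepsilon s\log^{3/2}(ep/s)$, within the range of Corollary 1. The bound (2) tolerates only $\varepsilon s\sqrt{\log p}$.
- Under two-sided restricted eigenvalue bounds, Theorem IV.1 is tight at each parameter in the regime of Theorem IV.3. This includes $c<\|\beta^*\|_1$, which is not covered in [23].

## II. Notation and Basic Definitions

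Set $A:=X/\sqrt n$, with columns $a_1,\dots,a_p$. The unit $\ell_q$-ball is $\mathcal B_q$, and $v_{\mathcal S}$ is the restriction of $v$ to $\mathcal S$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants; subscripts indicate any further dependence. The letter $g$ denotes a standard Gaussian vector, and $\omega(\mathcal T):=\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle$ is the Gaussian width of $\mathcal T$.

The problem (1) may have several solutions, so we define the risk as
$$\mathcal R(\beta^*,c):=\mathbb E\max_{\hat\beta}\|\hat\beta-\beta^*\|_2^2,$$
where the maximum is over all solutions.

**Definition II.1.** A random vector $w$ is *subgaussian* if $\mathbb Ee^{\langle w,v\rangle}\le e^{\|v\|_2^2/2}$ for all $v$.

**Definition II.2.** A random vector $w$ is *log-Sobolev* if $\operatorname{Ent}(F(w)^2)\le2\mathbb E\|\nabla F(w)\|_2^2$ for all Lipschitz $F$. Here $\|\nabla F\|_2$ is the local Lipschitz constant.

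*Remark.* Examples of log-Sobolev vectors are $N(0,\Sigma)$ with $\Sigma\preceq I$, the uniform law on $[-1,1]^n$, and any density $e^{-V}$ with $\nabla^2V\succeq I$. The entries need not be independent.

We use four published results.

**Fact 1** ([13, Ch. 5]). *If $w$ is log-Sobolev and $F$ is $\ell$-Lipschitz, then $\operatorname{Var}F(w)\le\mathbb E\|\nabla F(w)\|_2^2$ and $\mathbb Ee^{F(w)-\mathbb EF(w)}\le e^{\ell^2/2}$. In particular, $F(w)\le\mathbb EF(w)+\ell\sqrt{2u}$ with probability at least $1-e^{-u}$.*

**Fact 2** (Covariance representation [4]). *Let $F,H$ be Lipschitz and let $g'$ be an independent copy of $g$. Then*
$$\operatorname{Cov}(F(g),H(g))=\int_0^1\mathbb E\big\langle\nabla F(g),\nabla H(xg+\sqrt{1-x^2}\,g')\big\rangle\,dx.$$
*If $H$ is $1$-Lipschitz, the covariance is therefore at most $\mathbb E\|\nabla F(g)\|_2$.*

**Fact 3** (Talagrand's comparison [19], [21, Sec. 8.6]). *If $w$ is subgaussian and $0\in\mathcal T\subseteq\rho\mathcal B_2$, then $\sup_{x\in\mathcal T}\langle w,x\rangle\lesssim\omega(\mathcal T)+\rho\sqrt u$ with probability at least $1-2e^{-u}$.*

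**Fact 4.** *There are universal constants $C_*$ and $c_*\in(0,1]$ such that the following hold for all integers $m\ge1$.*

1. *($M^*$ bound [21, Sec. 9.4].) For each bounded $\mathcal T\subset\mathbb R^n$ containing $0$, some $P\in\mathbb R^{m\times n}$ satisfies $\|x\|_2\le C_*\omega(\mathcal T)/\sqrt m$ for all $x\in\mathcal T\cap\ker P$.*
2. *(Garnaev–Gluskin [8], [7].) If $m<p$, then for each $P'\in\mathbb R^{m\times p}$, some $v\in\mathcal B_1\cap\ker P'$ satisfies $\|v\|_2^2\ge c_*\min\{1,\log(ep/m)/m\}$.*

## III. Relaxed Restricted Strong Convexity Condition

### A. Definition of the Relaxed RSC Condition

Fix a deterministic *reference point* $b\in c\mathcal B_1$, and set
$$\delta:=c-\|b\|_1,\qquad\mathcal F:=c\mathcal B_1-b,\qquad L:=\log(e+p\varepsilon/\delta).$$
The setting of [23] and of the introduction is $b=\beta^*$. Other choices will let us treat $c<\|\beta^*\|_1$.

**Definition III.1** ([23]). The *$(\mu,t)$-relaxed RSC condition* holds at $b$ if $\|Av\|_2^2\ge\mu\|v\|_2^2$ for all $v\in\mathcal F$ with $\|v\|_2>t$.

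The set $\mathcal F$ is convex and contains $\delta\mathcal B_1$. For $v\in\mathcal F$, the triangle inequality gives
$$c\ge\|b+v\|_1\ge\|b\|_1-2\|b_{\mathcal S^c}\|_1+\|v\|_1-2\|v_{\mathcal S}\|_1.$$
Hence, as in [23, Proposition V.2],
$$\|v\|_1\le\delta+2\sqrt{|\mathcal S|}\,\|v\|_2+2\|b_{\mathcal S^c}\|_1\qquad(v\in\mathcal F).\tag{3}$$

**Definition III.2.** Let $K\in\mathbb N$. The condition $\mathrm{RE}(K,\mu)$ holds if $\|Av\|_2^2\ge\mu\|v\|_2^2$ whenever $\|v\|_1\le\sqrt K\|v\|_2$. The condition $\mathrm{RE}(K,\mu,M)$ holds if, in addition, $\|Av\|_2^2\le M\|v\|_2^2$ for all $K$-sparse $v$.

**Proposition III.1.** *If $\mathrm{RE}(K,\mu)$ holds and $|\mathcal S|\le K/16$, then the $(\mu,t)$-relaxed RSC condition holds at $b$ with $t=(2\delta+4\|b_{\mathcal S^c}\|_1)/\sqrt K$.*

*Proof.* If $v\in\mathcal F$ and $\|v\|_2>t$, then (3) gives $\|v\|_1\le\sqrt K\|v\|_2$. □

### B. Discussions

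The one-sided conditions are much weaker than a restricted isometry property. Suppose that the rows of $X$ are independent centered Gaussian vectors whose covariance has unit diagonal and smallest eigenvalue bounded away from zero. Then $\mathrm{RE}(K,\mu)$ holds with high probability with $K\asymp n/\log p$, whatever the largest eigenvalue is [16].

The proof of (2) applies Hölder's inequality to the correlation between the noise and the error. This charges the same amount to the slack and to the tail $\|\beta^*_{\mathcal S^c}\|_1$. The two behave differently. The tail may consist of undetected coefficients of size $\varepsilon\sqrt{\log p}$. The slack is spent on fitting noise, and for an orthogonal design this produces coefficients of size only $\varepsilon/\sqrt{\log p}$.

To capture this effect for a general design, we compare the lasso with a ridge-regularized lasso fitted to pure noise. Each coordinate of the latter is an odd Lipschitz function of $w$, and Facts 1 and 2 can be applied to it. Gaining a logarithm from functions that are usually zero is in the spirit of Talagrand's $L^1$–$L^2$ inequality [18].

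## IV. Main Result and Its Implications

**Assumption 1.** *The noise $w$ satisfies one of the following:*

- *(a) $w$ is subgaussian;*
- *(b) $w$ is log-Sobolev, and $-w$ has the same law as $w$;*
- *(c) $w\sim N(0,I_n)$.*

**Assumption 2.** *The columns are normalized: $\|a_j\|_2\le1$ for all $j$.*

**Assumption 3.** *The $(\mu,t)$-relaxed RSC condition holds at $b$, with $\mu\in(0,1]$ and $t\ge0$.*

In Assumption 1, (c) implies (b), and (b) implies (a). The noise in [23] satisfies (a) after $\sigma$ is multiplied by a universal constant.

**Theorem IV.1.** *Let Assumptions 1–3 hold. Fix a nonempty $\mathcal S\subseteq\{1,\dots,p\}$, and write $s:=|\mathcal S|$ and $\ell_s:=\log(ep/s)$. For every $u\ge1$, with probability at least $1-3e^{-u}$, all solutions of (1) satisfy*
$$\|\hat\beta-b\|_2^2\lesssim t^2+\frac{\|A(\beta^*-b)\|_2^2}{\mu}+\frac{\varepsilon^2s\ell_s}{\mu^2}+\frac{\varepsilon\sqrt{\ell_s}\,\|b_{\mathcal S^c}\|_1}{\mu}+\frac{\varepsilon^2u}{\mu}+\kappa\,\varepsilon\delta,\tag{4}$$
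*where*
$$\kappa=\begin{cases}\sqrt{\ell_s}/\mu&\text{under Assumption 1(a)},\\ 1/\sqrt\mu&\text{under Assumption 1(b)},\\ 1/(\sqrt\mu+\mu\sqrt L)&\text{under Assumption 1(c)}.\end{cases}$$
*The last term of (4) is zero when $\delta=0$.*

*Proof.* See Section V-A. □

*Remark.* Take $b=\beta^*$ and $u=1+\tau\log p$. Case (a) then recovers [23, Theorem IV.1] for nonempty $\mathcal S$, up to a universal constant. In case (c), the coefficient of $\delta$ is smaller than in (2) by a factor of at least $\sqrt{L\log p}$, for every $\mu$. Integrating the tail bound shows that (4) with $u=1$ also holds in expectation.

The next theorem shows that no normalized design with $p>n$ has a smaller slack term. It needs no RSC condition.

**Theorem IV.2.** *Let $p>n$, and let Assumptions 1(c) and 2 hold. For all $\beta^*$, $c$, and $b$ with $\delta=c-\|b\|_1>0$,*
$$\mathbb E\max_{\hat\beta}\|\hat\beta-b\|_2^2\gtrsim\min\Big\{\delta^2,\ \frac{\varepsilon\delta}{\sqrt L}\Big\}.$$

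*Proof.* See Section V-B. □

Together, the two theorems determine the worst-case risk over sparse parameters for each individual design.

**Corollary 1.** *Let $p>n$, and let Assumptions 1(c) and 2 and $\mathrm{RE}(K,\mu)$ hold. If $1\le s\le K/16$ and $0<\delta\sqrt L\le\varepsilon K$, then*
$$\sup_{\|\beta^*\|_0\le s}\mathcal R\big(\beta^*,\|\beta^*\|_1+\delta\big)\asymp_\mu\frac{\sigma^2s\log(ep/s)}{n}+\frac{\sigma\delta}{\sqrt{nL}}.$$

*Proof.* See Section V-C. □

*Remark.* At $\delta=\varepsilon s\ell_s^{3/2}$ we have $L\asymp\ell_s$, so the two terms are of the same order. The second term grows at least linearly in $\delta$. In the stated range, the minimax rate $\varepsilon^2s\ell_s$ is therefore retained if and only if $\delta=O(\varepsilon s\ell_s^{3/2})$.

We now drop sparsity and allow the radius to lie on either side of $\|\beta^*\|_1$. For $0<c<\|\beta^*\|_1+\varepsilon p$, let $\lambda>0$ be the unique solution of
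$$\sum_{j=1}^p(|\beta_j^*|-\varepsilon\lambda)_++\varepsilon pe^{-\lambda^2/2}=c.$$
Define
$$D:=pe^{-\lambda^2/2},\qquad\gamma_j:=\min\{|\beta_j^*|/\varepsilon,\ \lambda\},\qquad\Psi:=\|\gamma\|_2^2+D/\lambda.$$

**Theorem IV.3.** *Let $p>n$, and let Assumptions 1(c) and 2 and $\mathrm{RE}(K,\mu,M)$ hold. There is $\eta>0$, depending only on $\mu$ and $M$, such that the conditions*
$$\lambda\ge1/\eta,\qquad\Psi\ge\lambda^2,\qquad(\|\gamma\|_1+D)^2\le\eta K\Psi\tag{5}$$
*imply $\mathcal R(\beta^*,c)\asymp_{\mu,M}\varepsilon^2\Psi$.*

*Proof.* See Section V-D. □

The first condition in (5) places the threshold above the noise level. The second holds as soon as one coefficient reaches the threshold. The third requires the effective sparsity of the error to be at most a small multiple of $K$. The formula is the counterpart, for deterministic designs with $p>n$, of the sequence-model formula in [17, Theorem 3].

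## V. Proofs

Dividing $y$ by $\sigma$, and $\beta^*,b,c,t,\hat\beta$ by $\varepsilon$, we may assume that $\varepsilon=1$ and $y=A\beta^*+w$.

For $\vartheta\ge0$, define $G_\vartheta^2:=\sum_j(|\langle a_j,g\rangle|-\vartheta)_+^2$. The standard normal density satisfies $\varphi(x+\vartheta)\le e^{-\vartheta^2/2}\varphi(x)$ for $x\ge0$. With Assumption 2, this gives
$$\mathbb EG_\vartheta^2\le pe^{-\vartheta^2/2},\qquad\langle g,Av\rangle\le\vartheta\|v\|_1+G_\vartheta\|v\|_2\quad\text{for all }v.\tag{6}$$

### A. Proof of Theorem IV.1

Define the norm $\|v\|_Q^2:=\|Av\|_2^2+\mu\|v\|_2^2$ and the auxiliary estimator
$$z=z(w):=\arg\min\big\{\tfrac12\|v\|_Q^2-\langle w,Av\rangle:\ \|v\|_1\le\delta\big\}.$$
Set $r:=w-Az$, $\xi:=A^Tr-\mu z$, and $\Lambda:=\|\xi\|_\infty$.

**Proposition V.1.** *The maps $w\mapsto z$ and $w\mapsto r$ are odd and Lipschitz, with constants $1/(2\sqrt\mu)$ and $1$ respectively. Moreover,*
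$$\Lambda\delta=\langle\xi,z\rangle=\langle w,Az\rangle-\|z\|_Q^2,\qquad\xi_jz_j=\Lambda|z_j|\quad\text{for all }j.\tag{7}$$

*Proof.* The minimizer is unique, so $z(-w)=-z(w)$. Optimality means that $\langle\xi,v-z\rangle\le0$ for all $v\in\delta\mathcal B_1$. Hence $\Lambda\delta\le\langle\xi,z\rangle\le\Lambda\|z\|_1\le\Lambda\delta$, which proves (7).

For two inputs $w,w'$, put $d:=z(w)-z(w')$. Adding the two optimality conditions gives
$$\|Ad\|_2^2+\mu\|d\|_2^2\le\langle w-w',Ad\rangle.$$
This implies both $\mu\|d\|_2^2\le\|w-w'\|_2^2/4$ and $\|w-w'-Ad\|_2\le\|w-w'\|_2$. □

The next step follows the treatment of subgaussian noise in [2].

**Proposition V.2.** *There is a universal constant $C_0$ such that, with $\theta:=C_0\sqrt{\ell_s}$ and $N:=C_0(\sqrt{s/\mu}+\sqrt u)$, the event*
$$\langle w,Av\rangle\le\theta\|v\|_1+N\|v\|_Q\quad\text{for all }v\in\mathbb R^p\tag{8}$$
*has probability at least $1-2e^{-u}$.*

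*Proof.* Let $\vartheta=\sqrt{2\ell_s}$ and $N_0=\sqrt{s/\mu}+\sqrt u$. Consider
$$\mathcal T=\{Av:\ \vartheta\|v\|_1+N_0\|v\|_Q\le1\}\subseteq N_0^{-1}\mathcal B_2.$$
By (6), $\omega(\mathcal T)\le1+\mathbb EG_\vartheta/(\sqrt\mu N_0)\le2$. Fact 3 bounds $\sup_{x\in\mathcal T}\langle w,x\rangle$ by a universal constant with the stated probability, and (8) follows by homogeneity. □

We now compare the lasso with $z$. Put
$$\alpha:=\|A(\beta^*-b)\|_2,\qquad\Gamma:=\frac{\alpha^2+N^2+\theta\|b_{\mathcal S^c}\|_1}{\mu}+\frac{\theta^2s}{\mu^2}.$$

**Proposition V.3.** *On the event (8), every solution of (1) satisfies*
$$\|\hat\beta-b\|_2^2\lesssim t^2+\Gamma+\min\{\theta\delta/\mu,\ \|z\|_2^2\}.$$

*Proof.* Let $h:=\hat\beta-b$. The optimality condition for (1) is
$$\langle w+A(\beta^*-b)-Ah,\ A(h-v)\rangle\ge0\qquad(v\in\mathcal F).\tag{9}$$
We may assume $\|h\|_2>t$, so that $\|h\|_Q^2\le2\|Ah\|_2^2$. Taking $v=0$ in (9) and using (8) and (3), we get
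$$\tfrac12\|h\|_Q^2\le\theta\delta+2\theta\|b_{\mathcal S^c}\|_1+\big(\alpha+N+2\theta\sqrt{s/\mu}\big)\|h\|_Q.$$
Thus $\|h\|_2^2\le\|h\|_Q^2/\mu\lesssim\Gamma+\theta\delta/\mu$. This proves the first of the two bounds. If $\theta\delta\le N^2$, it proves the second as well.

Suppose now that $\theta\delta>N^2$. By (7) and (8),
$$\Lambda\delta\le\theta\delta+N\|z\|_Q-\|z\|_Q^2\le\theta\delta+N^2/4,$$
so $\Lambda\le2\theta$.

Let $d:=h-z$. If $\|d\|_2\le2t$, the second bound is immediate. Otherwise, note that $h$ and $-z$ lie in the convex set $\mathcal F$, so $d/2\in\mathcal F$. Assumption 3 then gives $\|d\|_Q^2\le2\|Ad\|_2^2$. Taking $v=z$ in (9) yields
$$\|Ad\|_2^2\le\langle\xi,d\rangle+\mu\langle z,d\rangle+\alpha\|Ad\|_2.$$
The slack cancels in the first term, because (7) and (3) give
$$\langle\xi,d\rangle\le\Lambda(\|h\|_1-\delta)\le4\theta\big(\sqrt s\|d\|_2+\sqrt s\|z\|_2+\|b_{\mathcal S^c}\|_1\big).$$
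Consequently,
$$\tfrac12\|d\|_Q^2\le\big(4\theta\sqrt{s/\mu}+\sqrt\mu\|z\|_2+\alpha\big)\|d\|_Q+4\theta\sqrt s\|z\|_2+4\theta\|b_{\mathcal S^c}\|_1.$$
Since $2\theta\sqrt s\|z\|_2\le\theta^2s/\mu+\mu\|z\|_2^2$, we obtain $\|d\|_2^2\lesssim\Gamma+\|z\|_2^2$. The triangle inequality completes the proof. □

This settles case (a). For the other cases we must bound $\|z\|_2$. The following proposition is the key step.

**Proposition V.4.** *Under Assumption 1(b), $\mathbb E\|z\|_2^2\le\delta/\sqrt\mu$. Under Assumption 1(c), we also have*
$$\mathbb E\big[\Lambda\|z\|_2^2\big]\le\delta/\sqrt\mu.\tag{10}$$

*Proof.* The function $z_j|z_j|^{1/2}$ of $w$ is bounded, Lipschitz, and odd, so it has mean zero. Fact 1 and Proposition V.1 give
$$\mathbb E|z_j|^3\le\frac94\cdot\frac1{4\mu}\,\mathbb E|z_j|.$$
Summing over $j$ gives $\mathbb E\|z\|_3^3\le\delta/\mu$. Since $\|z\|_2^4\le\|z\|_1\|z\|_3^3$, we get $\mathbb E\|z\|_2^4\le\delta^2/\mu$, and the first claim follows.

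For (10), apply Fact 2 to the mean-zero function $F=z_j|z_j|$ and the $1$-Lipschitz function $H=\langle a_j,r\rangle=\xi_j+\mu z_j$. By (7),
$$FH=\Lambda z_j^2+\mu|z_j|^3.$$
Also $\|\nabla F\|_2\le|z_j|/\sqrt\mu$ by Proposition V.1. Hence $\mathbb E[\Lambda z_j^2]\le\mathbb E|z_j|/\sqrt\mu$, and it remains to sum over $j$. □

To use (10), we need a lower bound on $\Lambda$. It comes from the following geometric estimate.

**Proposition V.5.** *There are universal constants $k_0\ge1$ and $c_1>0$ with the following property. Let $k\in[k_0,p]$ and $\rho>0$, and suppose that*
$$\mathcal V:=\{v\in\mathcal B_1:\ \|Av\|_2\le\rho\}\subseteq k^{-1/2}\mathcal B_2.$$
*Then, with probability at least $7/8$,*
$$\sup_{v\in\mathcal V}\langle g,Av\rangle\ge c_1\rho\sqrt{k\log(ep/k)}.$$

*Proof.* Let $\omega:=\omega(A\mathcal V)$ and $m:=\lfloor C_*^2\omega^2/\rho^2\rfloor+1$. By Fact 4(1), there is $P\in\mathbb R^{m\times n}$ such that $\|x\|_2<\rho$ for all $x\in A\mathcal V\cap\ker P$. If some $v\in\mathcal B_1\cap\ker(PA)$ had $\|Av\|_2>\rho$, shrinking it until $\|Av\|_2=\rho$ would contradict this. Therefore
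$$\mathcal B_1\cap\ker(PA)\subseteq\mathcal V\subseteq k^{-1/2}\mathcal B_2.$$

Take $k_0\ge4/c_*$. If $m<p$, Fact 4(2) forces $\log(ep/m)\le m/(c_*k)$, and so
$$\log(ep/k)=\log(ep/m)+\log(m/k)\le\frac{2m}{c_*k}.$$
If $m\ge p$, the same bound holds because $k\log(ep/k)\le p$. In particular $m\ge2$, and hence
$$C_*^2\omega^2/\rho^2\ge m/2\ge(c_*/4)\,k\log(ep/k).$$
The supremum is a $\rho$-Lipschitz function of $g$, so its variance is at most $\rho^2$. For $k_0$ large enough, Chebyshev's inequality shows that it is at least $\omega/2$ with probability at least $7/8$. □

**Proposition V.6.** *Under Assumptions 1(c), 2, and 3, with $\delta>0$,*
$$(\mathbb E\|z\|_2)^2\lesssim t^2+\frac1\mu+\frac{\delta}{\sqrt\mu+\mu\sqrt L}.$$

*Proof.* Let $k:=\delta\sqrt\mu$, and let $C_1\ge2$ be a large universal constant. If $\mu L\le C_1$, or $k<k_0$, or $\delta/\sqrt\mu\le t^2$, the claim follows from $\mathbb E\|z\|_2^2\le\delta/\sqrt\mu=k/\mu$. Assume that none of these holds. Then $L>2$, which gives $k\le\delta\le p$ and $\log(ep/k)\ge L$.

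Define $\mathcal V$ with $\rho:=\sqrt{\mu/k}$. For $v\in\mathcal V$ we have $\delta v\in\mathcal F$. By Assumption 3,
$$\|v\|_2\le\max\{t/\delta,\ \rho/\sqrt\mu\}=k^{-1/2}.$$
Thus Proposition V.5 applies, and $\|v\|_Q\le\sqrt2\rho$ on $\mathcal V$. By the Cauchy–Schwarz inequality,
$$\Lambda\ge\sup_{v\in\mathcal V}\langle\xi,v\rangle\ge\sup_{v\in\mathcal V}\langle w,Av\rangle-\sqrt2\rho\|z\|_Q.\tag{11}$$

Next, apply (6) with $g=w$ and $\vartheta=2\sqrt L$. Together with (7), it gives $\|z\|_Q^2\le\vartheta\delta+G_\vartheta\|z\|_Q/\sqrt\mu$, and hence $\|z\|_Q^2\le2\vartheta\delta+G_\vartheta^2/\mu$. Moreover,
$$\mathbb EG_\vartheta^2\le pe^{-2L}\le\delta e^{-L}\le\delta/L\le\delta\mu.$$
It follows that $\mathbb E\|z\|_Q^2\le5\delta\sqrt L=5kL/\sqrt{\mu L}$.

By Markov's inequality, Proposition V.5, and (11), with probability at least $3/4$,
$$\Lambda\ge\sqrt{\mu L}\,\big(c_1-\sqrt{80}\,(\mu L)^{-1/4}\big)\ge\frac{c_1}2\sqrt{\mu L},$$
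provided $C_1$ is large enough. By (10), $\Lambda\|z\|_2^2\le4\delta/\sqrt\mu$ with probability at least $3/4$. Therefore, with probability at least $1/2$,
$$\|z\|_2^2\le\frac{8\delta}{c_1\mu\sqrt L}.$$

Finally, $\operatorname{Var}\|z\|_2\le1/(4\mu)$ by Fact 1, so $\mathbb E\|z\|_2\le\|z\|_2+1/\sqrt\mu$ with probability at least $3/4$. The last two events intersect. Since $\mu\sqrt L\ge\sqrt\mu$, the claim follows. □

In cases (b) and (c), Fact 1 and Proposition V.1 give $\|z\|_2\le\mathbb E\|z\|_2+\sqrt{u/(2\mu)}$ with probability at least $1-e^{-u}$. Insert this in Proposition V.3, and bound $\mathbb E\|z\|_2$ by Proposition V.4 in case (b) and by Proposition V.6 in case (c). With Proposition V.2, this proves Theorem IV.1. □

### B. Proof of Theorem IV.2

We bound the size of the support through the degrees of freedom, as in [10], [14]. We then use the fact that the slack must be spent on this support.

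Let $\hat\beta$ be the lexicographically smallest solution. It is measurable in $w$ and is an extreme point of the solution set. Since $\ker A\ne\{0\}$, extremality forces $\|\hat\beta\|_1=c$. Let $J$ be the support of $\hat\beta$, and consider the subspace
$$W:=\{v:\ v_{J^c}=0,\ \langle\operatorname{sign}\hat\beta,v\rangle=0\},\qquad\dim W=|J|-1.$$
For small $v\in W$, both $\hat\beta+v$ and $\hat\beta-v$ are feasible. So $A$ is injective on $W$ by extremality, and $y-A\hat\beta$ is orthogonal to $AW$ by optimality.

Let $\Pi$ be the Euclidean projection onto $cA\mathcal B_1$. By the preceding observations, $\Pi(y+Av)=\Pi(y)+Av$ for small $v\in W$. The map $\Pi$ is Lipschitz and monotone. Its Jacobian therefore exists almost everywhere, has a nonnegative quadratic form, and is the identity on $AW$. Hence $\operatorname{div}\Pi(y)\ge|J|-1$ almost surely. With $h:=\hat\beta-b$, Gaussian integration by parts gives
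$$\mathbb E|J|\le1+\mathbb E\langle w,Ah\rangle.$$

We also have
$$\|h_J\|_1\ge c-\|b_J\|_1=\delta+\|h_{J^c}\|_1.$$
Thus $m_1:=\mathbb E\|h_J\|_1$ satisfies $m_1\ge\delta$ and $\mathbb E\|h\|_1\le2m_1$.

Put $R^2:=\mathbb E\|h\|_2^2$ and $\vartheta:=\sqrt{2L}$, so that $\mathbb EG_\vartheta^2\le\delta$. By the Cauchy–Schwarz inequality and (6),
$$m_1^2\le R^2\,\mathbb E|J|\le R^2+2\vartheta m_1R^2+\sqrt\delta\,R^3.$$
One of the three terms on the right is at least $m_1^2/3$. Hence $R^2\ge\delta^2/3$, or $R^2\ge\delta/(6\vartheta)$, or $R^3\ge\delta^{3/2}/3$. Since $L\ge1$, each alternative implies the theorem. □

### C. Proof of Corollary 1

For the upper bound, take $b=\beta^*$ and a set $\mathcal S$ of size $s$ containing its support. Proposition III.1 gives $t^2=4\delta^2/K\le4\delta/\sqrt L$, and Theorem IV.1 applies.

For the lower bound, Theorem IV.2 supplies the term $\delta/\sqrt L$ when $\delta\ge1$. When $\delta<1$, this term is at most $s\ell_s$. It remains to prove a lower bound of order $s\ell_s$. This is the known minimax bound [5]; we include a proof because the radius depends on $\beta^*$.

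Since $\ker A\neq\{0\}$, we have $K<p$, so $m:=\lfloor p/s\rfloor\ge16$. Take $s$ disjoint blocks of $m$ indices. In each block, independently, set one uniformly chosen entry of $\beta^*$ to $a:=\sqrt{(\log m)/2}$. Set all other entries to zero. The radius $c=sa+\delta$ is then deterministic.

Given the other blocks, the mutual information between $y$ and the position chosen in one block is at most $a^2/2$, by Assumption 2. By Fano's inequality, every decoder of this position errs with probability at least
$$1-\frac{a^2/2+\log2}{\log m}\ge\frac12.$$
Decoding by the candidate nearest to $\hat\beta$ errs only if the squared error in the block is at least $a^2/2$. The average risk is therefore at least $sa^2/4\gtrsim s\ell_s$. □

### D. Proof of Theorem IV.3

In this subsection, constants may depend on $\mu$ and $M$ but not on $\eta$. We take $\eta\le1/16$.

Choose $b_j:=\operatorname{sign}(\beta_j^*)(|\beta_j^*|-\lambda)_+$. Then $\delta=D$, $L\asymp\lambda^2$, and $|\beta_j^*-b_j|=\gamma_j$. Let $\mathcal S$ be the support of $b$, or any singleton if $b=0$. Write $B:=\|\gamma\|_2$ and $H:=\|\gamma\|_1+D$. From $\Psi\le\lambda H$ and (5), we get
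$$s\lambda^2\le\Psi\le\eta K\lambda^2.\tag{12}$$
Splitting a vector into blocks of $K$ entries in decreasing order of magnitude gives the standard inequality [15]
$$\|Av\|_2\le\sqrt M\big(\|v\|_2+\|v\|_1/\sqrt K\big).\tag{13}$$

*Upper bound.* By (12), Proposition III.1 applies with $t^2=4D^2/K\le4\Psi$. By (13) and (5), $\|A(\beta^*-b)\|_2^2\le4M\Psi$. Using $\log(ex)\le x$, we have
$$s\ell_s=\frac{s\lambda^2}2+s\log\lambda+s\log\frac{eD}{\lambda s}\le s\lambda^2+\frac D\lambda\le2\Psi.$$
Finally, $\kappa\delta\lesssim D/\lambda$ and $\|b-\beta^*\|_2^2\le\Psi$. Theorem IV.1 therefore gives $\mathcal R\lesssim\Psi$.

*Lower bound.* If $D\le1$, then $\Psi\le2B^2$ by (5). If $D>1$, Theorem IV.2 gives $D/\lambda\lesssim\mathcal R+B^2$. In both cases $\Psi\lesssim\mathcal R+B^2$. It thus suffices to prove
$$B^2\lesssim\mathcal R+\eta\Psi\tag{14}$$
and then take $\eta$ small.

Let $\Delta:=\hat\beta-\beta^*$. We have $\langle\beta^*-b,b\rangle=\lambda\|b\|_1$ and $\langle\beta^*-b,\hat\beta\rangle\le\lambda c$. Hence
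$$B\|\Delta\|_2\ge\langle\beta^*-b,\beta^*-\hat\beta\rangle\ge B^2-\lambda D.$$
This proves (14) if $B^2\ge2\lambda D$. Assume from now on that $B^2<2\lambda D$, so that $\Psi\le3\lambda D$.

Set $k:=k_0\Psi/\lambda^2$, $\rho:=\sqrt{\mu/k}$, and $\nu:=c_1\sqrt\mu/4$. For $\eta\le1/(3k_0)$, (5) and (12) give $k_0\le k\le\min\{K,D\}$. In particular, $\log(ep/k)\ge\lambda^2/2$. A vector $v\in\mathcal B_1$ with $\|v\|_2>k^{-1/2}$ satisfies $\|v\|_1\le\sqrt K\|v\|_2$, and hence $\|Av\|_2>\rho$. So Proposition V.5 applies.

For $\eta\le\nu/4$, each event $\{|\langle a_j,w\rangle|\ge\nu\lambda\}$ has probability at most $1/16$. By Proposition V.5 and Markov's inequality, with probability at least $3/4$,
$$\sup_{v\in\mathcal V}\langle w,Av\rangle\ge c_1\lambda\sqrt{\mu/2},\qquad\sum_j\gamma_j^2\,\mathbf 1\{|\langle a_j,w\rangle|\ge\nu\lambda\}\le\frac{B^2}2.\tag{15}$$
We claim that, on this event,
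$$B^2\lesssim\|\Delta\|_2^2+\|A\Delta\|_2^2.\tag{16}$$
This is clear if $\|A\Delta\|_2>c_1\sqrt\Psi/5$. Otherwise, since $\rho\le\lambda\sqrt{\mu/\Psi}$, the vector $\zeta:=A^T(w-A\Delta)$ satisfies
$$\|\zeta\|_\infty\ge\sup_{v\in\mathcal V}\langle w,Av\rangle-\rho\|A\Delta\|_2\ge2\nu\lambda.$$
As in (7), optimality gives $|\zeta_j|=\|\zeta\|_\infty$ whenever $\hat\beta_j\ne0$. Each index $j$ therefore satisfies at least one of the following:

1. $\hat\beta_j=0$, in which case $\gamma_j\le|\Delta_j|$;
2. $|\langle a_j,w\rangle|\ge\nu\lambda$;
3. $j\in I:=\{i:\ |\langle a_i,A\Delta\rangle|\ge\nu\lambda\}$.

Any submatrix of at most $K$ columns of $A$ has operator norm at most $\sqrt M$. Together with $B^2\le K\lambda^2$, this gives
$$\sum_{j\in I}\gamma_j^2\le\lambda^2\min\{|I|,K\}\le M\|A\Delta\|_2^2/\nu^2.$$
Summing $\gamma_j^2$ over the three classes and using (15) proves (16).

By (3), $\|\Delta\|_1\le H+2\sqrt s(\|\Delta\|_2+B)$. Then (5), (12), and (13) give $\|A\Delta\|_2\le3\sqrt M(\|\Delta\|_2+\sqrt{\eta\Psi})$. Hence $B^2\lesssim\|\Delta\|_2^2+\eta\Psi$ with probability at least $3/4$, which implies (14). □

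## VI. Discussions

The three cases of Theorem IV.1 cannot be merged. To see this, take $n=p$, $A=I$, $\varepsilon=1$, and $\beta^*=0$. Then $\mu=1$ and $t=0$, and $\hat\beta=w$ whenever $\|w\|_1\le\delta$.

- *Subgaussian noise.* Let $a^2=(\log p)/2$. Let the $w_i$ be independent, equal to $a$ or $-a$ with probability $e^{-a^2}/2$ each, and zero otherwise. This noise is subgaussian, since $\mathbb Ew_i^{2j}=e^{-a^2}a^{2j}\le j!\le(2j-1)!!$. With probability tending to one, it has between $\sqrt p/2$ and $2\sqrt p$ nonzero entries. For $\delta=2a\sqrt p$, we then have $\|\hat\beta\|_2^2\ge a\delta/4\asymp\delta\sqrt{\log p}$. An assumption on the noise beyond that of [23] is thus necessary for any gain in order.
- *Log-Sobolev noise.* Let $w$ be standard Gaussian on $m$ coordinates and zero elsewhere, and let $\delta=m$. Assumption 1(b) holds. With probability tending to one as $m\to\infty$, we have $\|\hat\beta\|_2^2\ge\delta/2$, however large $p$ is. The factor $1/\sqrt L$ is therefore not available in case (b).

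All results apply to a random design independent of the noise, by conditioning on $X$. In particular, after a constant rescaling, Theorem IV.1 and Corollary 1 cover the correlated Gaussian designs of Section III-B.

Two questions remain open. The upper and lower bounds match for fixed $\mu$, but we do not know whether $1/(\mu\sqrt L)$ in case (c) can be replaced by $1/\sqrt{\mu L}$. Also, once $\delta\sqrt L$ is much larger than $\varepsilon K$, the term $t^2$ from Proposition III.1 exceeds the slack term in (4), and we make no claim of tightness in that range.
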